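\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{littheorem}{Literature Theorem}[section]
\newcommand{\T}{\mathcal T}
\newcommand{\Hs}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}

\title{A sharp limit on the non-convexity of Hessian shrinkage\\ for smooth images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $q$-shrinkage Hessian-Schatten (QSHS) penalty of Ghulyani and Arigovindan applies a concave function, growing like $t^q$, to the singular values of the image Hessian. Sparse recovery theory suggests that smaller $q$ is better. We show that smooth images set a limit. We consider global minimizers of the restoration cost, noise-free data, and periodic images whose second differences are at most $\kappa$. The error is measured by the upper quartile of the pixel errors. For every $q\in(0,1)$ and every shrinkage threshold, we find the order of the worst-case error under the best regularization weight and the best linear measurements of density $\delta\le1/3$. For planar images and $q\ge1/3$ it is $\kappa/\delta$, which no method can improve. For $q<1/3$, a small threshold and a large grid, it is $\kappa\delta^{-2(1-q)/(1+q)}$. No sampling pattern avoids this loss, and neither does a positivity constraint. With low-pass Fourier data, a small weight and no constraint, the loss is accompanied by spikes that are larger by a further factor $1/\delta$. In dimension $d$ the critical exponent is $(d-1)/(d+1)$, which is $1/2$ for volumes.
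\end{abstract}

\section{Introduction}
Total variation \cite{rof} favours piecewise constant images and so turns gradual changes of intensity into steps. Second-order penalties were designed to treat smooth regions correctly. Among them, the Hessian-Schatten norm \cite{lwu} is convex and has a well-developed continuum theory \cite{aabu}. Non-convex penalties, for their part, are known to give sharper edges \cite{nikolova}. Ghulyani and Arigovindan \cite{ga} joined the two ideas by applying the shrinkage penalty of \cite{wc} to the singular values of the Hessian. With the exponent $q=1/2$, their QSHS penalty gave better MRI reconstructions than its convex counterparts.

The obvious way to seek a further gain is to lower $q$, and the theory of sparse vectors encourages this. Uniform recovery by $\ell_q$ minimization persists when $q$ decreases \cite{gn}, and it holds for some $q>0$ as soon as sparse vectors are determined by their measurements \cite{sun}. Woodworth and Chartrand \cite{wc} prove an exact recovery result of the same kind for the shrinkage penalty, by making both $q$ and the threshold small. These results concern exactly sparse objects, and a smooth image does not have a sparse Hessian. The closest negative result that we know is due to Hinterm\"uller, Valkonen and Wu \cite{hvw}. They show that first-order penalties of sublinear growth relax to zero in the continuum, which happens for every $q<1$. Isolated dots have also been seen numerically in first-order denoising with small $q$ \cite{mrv}. We are not aware of any earlier upper or lower bound on the reconstruction error of QSHS.

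A concave Hessian penalty can fit data cheaply in two ways. It can use a piecewise affine image, paying only along the creases. It can also use isolated spikes, about one for each measurement. We show that the competition between creases and spikes determines the error. For global minimizers and noise-free data on a periodic $d$-dimensional grid, our contributions are:
\begin{enumerate}
\item a lower bound on the worst-case error for smooth images, valid for all linear measurements that do not annihilate constants;
\item a matching upper bound for low-pass Fourier measurements, which shows that the upper quartile of the error has the optimal order for all thresholds exactly when $q\ge(d-1)/(d+1)$;
\item a proof that, for low-pass data, the loss below this exponent forces large spikes in the minimizers; and
\item a proof that, for small thresholds, the loss occurs on a fixed fraction of the pixels for every non-constant $C^2$ image.
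\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{sec:form} fixes the model. Section~\ref{sec:rest} states the results and Section~\ref{sec:ex} works out some special cases. The proofs are collected in Section~\ref{sec:proofs}.

\section{Formulation}\label{sec:form}
Throughout, $0<q<1$ and $d\ge2$; the setting of \cite{ga} is $d=2$. Unless stated otherwise, the constants $c,C>0$ and those implied by $\lesssim$, $\gtrsim$, $\asymp$ depend only on $q$ and $d$.

\subsection{Forward model}
Let $n$ be a power of two and $N=n^d$. An image is a real $n$-periodic function on $\Z^d$. Sums, norms and pixel counts refer to one period unless another set is indicated. The data of an image $f$ are $\T f$, where $\T$ is a real-linear map into a Euclidean space.

Fix an integer $1\le M\le N/3$. We call $\T$ \emph{admissible} if its rank is at most $M$ and $\T\mathbf 1\ne0$. The second condition is the null space hypothesis of \cite{ga}. Put
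\[
\delta=M/N,\qquad W=\delta^{-1/d}.
\]
Thus $\delta$ is the sampling density, and there is one measurement for each cube of side $W$.

The \emph{low-pass operator} $\T_M$ is the unitary discrete Fourier transform restricted to $|k|_\infty\le K$, where $K\ge0$ is the largest integer with $(2K+1)^d\le M$. It is admissible, and
\begin{equation}\label{eq:band}
\frac Kn<\frac1{2W},\qquad \frac{K+1}n>\frac1{3W}.
\end{equation}

\subsection{Shrinkage penalty}
\begin{littheorem}[{\cite[Theorem II.4 and equation (17)]{wc}}]\label{lit:wc}
For $\lambda>0$ there is an even continuous function $g$, with $g(0)=0$, such that the proximal map of $\lambda g$ is
\[
y\mapsto\operatorname{sign}(y)\max\{|y|-\lambda^{2-q}|y|^{q-1},0\}.
\]
It is strictly increasing and concave on $[0,\infty)$. For $t>0$ we have $g'(t)=(\lambda/y)^{1-q}$, where $y>\lambda$ solves $t=y-\lambda^{2-q}y^{q-1}$.
\end{littheorem}
The power of $|y|$ appears as $1-q$ in \cite{ga}; we read this as a misprint and follow \cite{wc}. In \cite{ga} the threshold $\lambda$ equals the regularization weight $\rho$. We let the two vary independently.

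\subsection{The QSHS penalty}
Let $\partial_au(x)=u(x+e_a)-u(x)$ and $[\Hs u]_x=(\partial_a\partial_bu(x))_{a,b\le d}$. With $\sigma_a$ denoting singular values, the penalty is
\[
R(u)=\sum_x\sum_{a=1}^d g\big(\sigma_a([\Hs u]_x)\big).
\]
Let $|\Hs u|_x$ be the largest modulus of an entry of $[\Hs u]_x$. Put $E(u;Q)=\sum_{x\in Q}g(|\Hs u|_x)$, and write $E(u)$ when $Q$ is one period. Since $|\Hs u|_x\le\sigma_1([\Hs u]_x)\le d|\Hs u|_x$ and $g$ is subadditive,
\begin{equation}\label{eq:RE}
E(u)\le R(u)\le d^2E(u),\qquad E(u+v)\le E(u)+E(v).
\end{equation}

\section{Image restoration problem}\label{sec:rest}
Let $S$ be either $\R^N$ or the set of non-negative images. For $\rho>0$, a \emph{reconstruction} of $f\in S$ is a global minimizer over $S$ of
\[
\tfrac12\|\T u-\T f\|_2^2+\rho R(u),
\]
as in \cite{ga}. For $\rho=0$ it is a minimizer of $R$ over $\{u\in S:\T u=\T f\}$. Reconstructions exist for admissible $\T$: a bound on $R(u)$ bounds $u$ up to a constant, and a bound on $\T u$ then bounds the constant.

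For $\kappa>0$, our class of smooth images is
\[
\F_\kappa=\{f\ge0:\ |\Hs f|_x\le\kappa\text{ for all }x\}.
\]
Let $\err(u,f)$ be the least $\varepsilon\ge0$ such that $|u-f|>\varepsilon$ at no more than $N/4$ pixels. A few outliers cannot make this quantity large. A lower bound on it also gives lower bounds on the mean absolute error and the mean squared error.

\subsection{Error guarantees}
Define the critical exponent $q_d=(d-1)/(d+1)$ and the lengths
\begin{equation}\label{eq:ell}
\ell_0=\min\Big\{\delta^{-\frac{1-q}{1+q}},\ \Big(\frac{\kappa}{\lambda\delta}\Big)^{\frac{1-q}{2q}}\Big\},
\qquad
\ell=\min\big\{n,\max\{W,\ell_0\}\big\}.
\end{equation}
Note that $W\le\ell\le n$. The first theorem identifies $\ell$ as the resolution of the method, in pixels, while $W$ is the best resolution that $M$ measurements allow.

\begin{theorem}\label{thm:main}
Let $\lambda,\kappa>0$.
\begin{enumerate}
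\item[(a)] For every admissible $\T$, every $\rho\ge0$ and either choice of $S$, there is $f\in\F_\kappa$ all of whose reconstructions satisfy $\err(u,f)\gtrsim\kappa\ell^2$.
\item[(b)] Let $\T=\T_M$, $S=\R^N$ and $0\le\rho\le\kappa W^4$. Then every reconstruction of every $f\in\F_\kappa$ satisfies $\err(u,f)\lesssim\kappa\ell^2$.
\item[(c)] For every admissible $\T$ and every map $D$ from data to images, there is $f\in\F_\kappa$ with $\err(D(\T f),f)\gtrsim\kappa W^2$.
\end{enumerate}
\end{theorem}

Part (c) is a standard width estimate, included as the benchmark. By \eqref{eq:ell}, we have $\ell_0>W$ exactly when
\begin{equation}\label{eq:bad}
q<q_d\qquad\text{and}\qquad\lambda<\kappa W^{\,d-2q/(1-q)}.
\end{equation}
Outside this region QSHS has the optimal order. For each $q<q_d$, the ratio $\ell/W$ becomes arbitrarily large when $\delta$ and $\lambda$ are small and $M$ is large. The next theorem shows that the largest errors are then much worse than the typical ones.

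\begin{theorem}\label{thm:spikes}
Let $q<q_d$ and $0<\eta<1$. There are $c,C>0$, depending only on $q,d,\eta$, with the following property. In the setting of Theorem~\ref{thm:main}(b), suppose that $\ell\ge CW$ and that a reconstruction $u$ satisfies $|u-f|\ge\eta\kappa\ell^2$ at $\eta N$ pixels or more. Then
\[
\|u-f\|_\infty\ge c\,\kappa\ell^2\delta^{-1},\qquad
N^{-1/2}\|u-f\|_2\ge c\,\kappa\ell^2\delta^{-1/2}.
\]
\end{theorem}

The hypothesis on $|u-f|$ holds for the image of Theorem~\ref{thm:main}(a). When the threshold is small, it holds for every non-constant smooth image.

\begin{theorem}\label{thm:fixed}
Let $q<q_d$, and let $F\ge0$ be a non-constant $C^2$ function on $\R^d/\Z^d$. Put
\[
f(x)=F(x/n),\qquad \kappa=n^{-2}\max_{a,b}\|F_{x_ax_b}\|_\infty,\qquad
\ell_*=\min\big\{n,\delta^{-\frac{1-q}{1+q}}\big\}.
\]
There is $c>0$, depending only on $q,d,F$, such that the following holds if $\delta\le c$ and $\lambda\le c\,\ell_*/n^2$. We have $\ell=\ell_*$, and for $S=\R^N$, every admissible $\T$ and every $\rho\ge0$, every reconstruction satisfies $|u-f|\ge c(\ell_*/n)^2$ at $cN$ pixels or more.
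\end{theorem}

These theorems concern global minimizers, and an iterative solver may stop elsewhere. They do not cover sets $S$ that bound the intensity from above. We have not tracked the constants, so the results describe the trend as $\delta\to0$ and do not predict the error at a particular density.

\section{Examples}\label{sec:ex}
\textbf{Dependence on the sampling density.} Suppose that $\lambda\le\kappa$ and $n\ge\ell_0$. Then $\ell_0=\delta^{-(1-q)/(1+q)}$, and the error in Theorem~\ref{thm:main} has order $\kappa\delta^{-e}$, with $e$ as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & best method & $q=1/2$ & $q=1/3$ & $q=1/5$ & $q=1/10$\\ \hline
$d=2$ & $1$ & $1$ & $1$ & $4/3$ & $18/11$\\ \hline
$d=3$ & $2/3$ & $2/3$ & $1$ & $4/3$ & $18/11$\\ \hline
\end{tabular}
\end{center}
The choice $q=1/2$ of \cite{ga} is thus inside the optimal range for planar images, and at its endpoint for volumes. Their choice $\rho=\lambda$ is covered too: for $d\le4$, it satisfies $\rho\le\kappa W^4$ throughout the region \eqref{eq:bad}.

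\textbf{Refining the grid.} Let $d=2$, fix $F$ as in Theorem~\ref{thm:fixed}, and let $n\to\infty$ with $S=\R^N$, $\rho=0$ and $\lambda=o(n^{-2})$. For $q\ge1/3$, the error with low-pass data is $O(1/M)$, uniformly in $n$. For $q<1/3$, put $\beta=(1-3q)/(1-q)$, so that
\[
\ell_*/n=\min\big\{1,(n^\beta/M)^{(1-q)/(1+q)}\big\}.
\]
If $M/n^\beta\to\infty$, the error with low-pass data tends to zero. If $M=O(n^\beta)$, a fixed fraction of the pixels keeps an error bounded away from zero, whichever admissible operator is used. For low-pass data with $M$ large and fixed, Theorem~\ref{thm:spikes} shows that the mean squared error grows at least like $n^2$.

\section{Theoretical Results and Proofs}\label{sec:proofs}
\subsection{Properties of the QSHS penalty}
Let $h$ be the inverse of $g$ on $[0,\infty)$. The following scaling rules will be used without further comment.

\begin{lemma}
For $s,t\ge0$ and $0<\varepsilon\le1\le A$,
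\begin{gather*}
\varepsilon g(t)\le g(\varepsilon t)\le\varepsilon^qg(t),\qquad g(t)\le t,\qquad g(t)\asymp\min\{t,\lambda^{1-q}t^q\},\\
h(\varepsilon s)\le\varepsilon h(s),\qquad h(As)\le A^{1/q}h(s),\qquad h(s)\asymp s+\lambda^{1-1/q}s^{1/q}.
\end{gather*}
\end{lemma}
\begin{proof}
The first inequality is concavity. In Literature Theorem~\ref{lit:wc}, the ratio $t/y=1-(\lambda/y)^{2-q}$ increases with $t$, and hence so does $t^{1-q}g'(t)$. Therefore $g(\varepsilon t)=\varepsilon\int_0^tg'(\varepsilon\tau)\,d\tau\le\varepsilon^qg(t)$. Also $\max\{t,\lambda\}\le y\le t+\lambda$, so $g'\le1$ and $g'(t)\asymp\min\{1,(\lambda/t)^{1-q}\}$. Integration gives the remaining claims about $g$, and inversion gives those about $h$.
\end{proof}

The lower bounds rest on the fact that an image with a small penalty is nearly affine along most segments. Fix a direction $a$, and for an integer $m\ge1$ put
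\begin{equation}\label{eq:delta}
\Delta_mu(x)=u(x+2me_a)-2u(x+me_a)+u(x)=\sum_{i,i'=0}^{m-1}\partial_a^2u\big(x+(i+i')e_a\big).
\end{equation}

\begin{lemma}\label{lem:three}
For $\alpha>0$, all but at most $\alpha N$ pixels satisfy
\[
|\Delta_mu(x)|\le m\,h\big(2mE(u)/(\alpha N)\big).
\]
If an image $z$ satisfies $|\Delta_mz|\ge t$ at $X$ pixels, then $|z|\ge t/4$ at $X/3$ pixels or more.
\end{lemma}
\begin{proof}
By \eqref{eq:delta} and subadditivity, $g(|\Delta_mu(x)|/m)\le\sum_{i=0}^{2m-1}g(|\Hs u|_{x+ie_a})$. The mean of the right side is $2mE(u)/N$, so Markov's inequality gives the first claim. For the second, one of the three values in $\Delta_mz(x)$ has modulus at least $t/4$, and each pixel is used by at most three points $x$.
\end{proof}

The upper bound needs a Sobolev--Poincar\'e inequality for $g$. For $r\ge1$ define
\begin{equation}\label{eq:theta}
\Theta_r(E)=r^{d+1}h(E/r^{d-1})\asymp r^2E+r^\gamma\lambda^{1-1/q}E^{1/q},
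\qquad \gamma=d+1-\frac{d-1}q .
\end{equation}
This is the order of the mass of a pyramid of radius $r$ and penalty $E$. Observe that $\gamma<0$ exactly when $q<q_d$.

A function is \emph{multi-affine} if it is affine in each coordinate separately. Let $\osc(u;Q)$ be the distance in $\ell_\infty(Q)$ from $u$ to the affine functions. The next proof sums over dyadic level sets, as in the proof of the fractional Sobolev inequality by Savin and Valdinoci \cite{sv}. It uses the following result.

\begin{littheorem}[Loomis--Whitney \cite{lw}]\label{lit:lw}
For a finite set $U\subset\Z^d$ there is a coordinate direction in which at least $|U|^{(d-1)/d}$ lattice lines meet $U$.
\end{littheorem}

\begin{proposition}\label{prop:poincare}
Let $Q\subset\Z^d$ be a cube of $L^d$ pixels, $L\ge8$, and let $E=E(u;Q)$. There is a multi-affine $P$ such that, for all integers $1\le r\le L$,
\[
\|u-P\|_{\ell_1(Q)}\lesssim\Theta_L(E)+\Theta_r(E)+(r^d-1)\osc(u;Q).
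\]
\end{proposition}
\begin{proof}
If $E=0$, then $u$ is multi-affine on $Q$, so assume $E>0$. A \emph{line} will mean a row of $L$ pixels of $Q$ in a coordinate direction. Let $V(\Gamma)$ be the largest minus the smallest first difference of $u$ within the line $\Gamma$. It does not change if a multi-affine function is subtracted from $u$. By subadditivity, the lines of any one direction satisfy
\begin{equation}\label{eq:lines}
\sum_\Gamma g(V(\Gamma))\le E.
\end{equation}

\textbf{Step 1, choice of $P$.} For each direction $a$, choose one of the first $\lfloor L/4\rfloor$ values of the coordinate $x_a$ in $Q$ and one of the last $\lfloor L/4\rfloor$, uniformly and independently. Let $J_a$ be affine interpolation in $x_a$ at these two values. On $Q$ its weights have modulus at most $2$. Put $P=J_1\cdots J_du$. This operation reproduces affine functions, so $w=u-P$ satisfies $\|w\|_{\ell_\infty(Q)}\lesssim\osc(u;Q)$. Moreover,
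\[
w=\sum_{a=1}^dJ_1\cdots J_{a-1}(1-J_a)u,
\]
and $|(1-J_a)u|\le LV(\Gamma)$ on each line $\Gamma$ of direction $a$. Hence $|w(x)|\lesssim L\sum V(\Gamma)$, where the sum is over $2^d-1$ lines determined by $x$ and the chosen values.

Let $x$ be uniform in $Q$. Each of these lines then equals any given line with probability at most $8^d/L^{d-1}$. By \eqref{eq:lines} and Markov's inequality, with probability at least $1-64^{-d}$ they all satisfy $g(V)\le CE/L^{d-1}$. We can therefore fix the interpolation points so that
\[
|w|\le t_0:=C'L\,h(E/L^{d-1})
\]
at all but at most $(L/64)^d$ pixels of $Q$.

\textbf{Step 2, the cost of a level set.} For $k\ge0$ put
\[
t_k=2^kt_0,\qquad U_k=\{x\in Q:|w(x)|>t_k\},\qquad r_k=|U_k|^{1/d}\le L/64 .
\]
Call $k\ge1$ \emph{slow} if $U_k\neq\emptyset$ and $|U_{k-1}|\le4|U_k|$. Let $k$ be slow, and take the direction given by Literature Theorem~\ref{lit:lw} for $U_k$. At most $r_k^{d-1}/2$ lines of that direction contain more than $8r_k$ points of $U_{k-1}$. So at least $r_k^{d-1}/2$ lines meet $U_k$ and contain at most $8r_k\le L/8$ points of $U_{k-1}$.

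Consider such a line. From a point of $U_k$ we can leave $U_{k-1}$ in at most $8r_k$ steps, so some first difference of $w$ has modulus at least $t_{k-1}/(8r_k)$. The line also has two points outside $U_{k-1}$ at distance at least $L/2$. The mean first difference between them has modulus at most $4t_{k-1}/L\le t_{k-1}/(16r_k)$. Thus
\[
V(\Gamma)\ge s_k:=\frac{t_k}{32r_k}.
\]
The numbers $s_k$ at least double with $k$, so $\sum_{k:\,s_k\le V}g(s_k)\le g(V)/(1-2^{-q})$. Summing over all lines and using \eqref{eq:lines}, we obtain
\begin{equation}\label{eq:levels}
\sum_{k\text{ slow}}E_k\lesssim E,\qquad\text{where } E_k=r_k^{d-1}g(s_k).
\end{equation}

\textbf{Step 3, summation.} Put $m_k=t_k|U_k|$. Only finitely many $m_k$ are non-zero, and
\[
\|w\|_{\ell_1(Q)}\le t_0L^d+2\sum_{k\ge0}m_k,\qquad m_0\le t_0L^d\lesssim\Theta_L(E).
\]
If $k$ is slow and $r_k\ge r$, then
\[
m_k=32\,\Theta_{r_k}(E_k)\lesssim\frac{E_k}E\,\Theta_{r_k}(E)\lesssim\frac{E_k}E\big(\Theta_r(E)+\Theta_L(E)\big).
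\]
The last step holds because each of the two terms in \eqref{eq:theta} is monotone in the radius. By \eqref{eq:levels}, these indices contribute $O(\Theta_r(E)+\Theta_L(E))$. If $0<r_k<r$, then $|U_k|\le r^d-1$ and $t_k<\|w\|_{\ell_\infty(Q)}$. These indices contribute at most $2(r^d-1)\|w\|_{\ell_\infty(Q)}$. Finally, if $k\ge1$ is not slow, then $m_k\le m_{k-1}/2$. These indices contribute at most half of $\sum_km_k$ and can be absorbed.
\end{proof}

\subsection{Properties of the restoration cost}
Let $u$ be a reconstruction of $f$, and let $v\in S$ satisfy $\T v=\T f$. Minimality and \eqref{eq:RE} give, for every $\rho\ge0$,
\begin{equation}\label{eq:compare}
E(u)\lesssim E(v),\qquad\|\T(u-f)\|_2^2\lesssim\rho E(v).
\end{equation}
We build $v$ from creases and spikes. Their costs per pixel at the length scale $t$ will be
\[
\varphi(t)=\frac{g(\kappa t)}t\asymp\kappa\min\Big\{1,\Big(\frac\lambda{\kappa t}\Big)^{1-q}\Big\},\qquad
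\psi(t)=\delta g\Big(\frac{\kappa t^2}\delta\Big)\asymp\kappa\min\Big\{t^2,\Big(\frac{\lambda\delta}\kappa\Big)^{1-q}t^{2q}\Big\}.
\]
The function $\varphi$ is non-increasing and at most $\kappa$. The inequality $(\lambda\delta/\kappa)^{1-q}t^{2q}\le\min\{1,(\lambda/(\kappa t))^{1-q}\}$ is equivalent to $t\le\ell_0$. Hence, for $t\ge1$,
\begin{equation}\label{eq:cross}
\psi(t)\lesssim\varphi(t)\ \text{ if }t\le\ell_0,\qquad
\varphi(t)\lesssim\psi(t)\ \text{ if }t\ge\ell_0 .
\end{equation}

The spikes come from the usual argument for Carath\'eodory's theorem.

\begin{lemma}\label{lem:spike}
Let $\T$ be admissible and $0\le w\lesssim\kappa t^2$. There is $v\ge0$ with $\T v=\T w$ and $E(v)\lesssim N\psi(t)$.
\end{lemma}
\begin{proof}
Let $v$ be a vertex of the non-empty polytope $\{v\ge0:\T v=\T w,\ \sum v=\sum w\}$. It has at most $M+1$ non-zero pixels. A single pixel of height $s$ has $E\lesssim g(s)$. By \eqref{eq:RE} and concavity,
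\[
E(v)\lesssim(M+1)\,g\big(\|w\|_1/(M+1)\big)\lesssim Mg(\kappa t^2/\delta)=N\psi(t).\qedhere
\]
\end{proof}

Suppose that $|\Hs w|\le\kappa$ everywhere. Summing differences along lattice paths gives, for each pixel $x$, an affine function $A_x$ with
\begin{equation}\label{eq:taylor}
|w(y)-A_x(y)|\lesssim\kappa|y-x|^2\qquad(y\in\Z^d).
\end{equation}
Let $p\le n$ be a power of two. The hyperplanes $x_a\in p\Z$ and $x_a-x_b\in p\Z$ ($a\ne b$) cut $\R^d$ into simplices with vertices in $p\Z^d$, the Kuhn triangulation. Let $I_p$ denote piecewise affine interpolation on it.

\begin{lemma}\label{lem:crease}
If $|\Hs w|\le\kappa$ everywhere, then $\|w-I_pw\|_\infty\lesssim\kappa p^2$ and $E(I_pw)\lesssim N\varphi(p)$.
\end{lemma}
\begin{proof}
By \eqref{eq:taylor}, within distance $O(p)$ of $x$ the function $I_pw-A_x=I_p(w-A_x)$ is $O(\kappa p^2)$ and has Lipschitz constant $O(\kappa p)$. This gives the first claim and $|\Hs I_pw|_x\lesssim\kappa p$. The Hessian vanishes at $x$ unless $x+[0,2]^d$ meets one of the hyperplanes, which happens for $O(N/p)$ pixels.
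\end{proof}

Fix a smooth even function $0\le\chi\le1$ that equals $1$ on $[-\frac16,\frac16]^d$ and is supported in $(-\frac13,\frac13)^d$. For $s\ge1$ and $x\in\Z^d$, put $\Phi_s(x)=\int\chi(s\xi)e^{2\pi i\xi\cdot x}d\xi$. This is a dilated Schwartz function, so for every $m$,
\begin{equation}\label{eq:kernel}
|\Phi_s(x)|\le C_ms^{-d}(1+|x|/s)^{-m},\qquad\|\partial_a\partial_b\Phi_s\|_{\ell_1(\Z^d)}\lesssim s^{-2}.
\end{equation}
Convolution with $\Phi_s$ on $\Z^d$ reproduces polynomials, since its symbol equals $1$ near the origin. On images it multiplies the $k$th Fourier coefficient by $\chi(sk/n)$, where $|k|_\infty\le n/2$. By \eqref{eq:band},
\begin{equation}\label{eq:filter}
\|\Phi_W*z\|_2\le\|\T_Mz\|_2,\qquad\T_M(\Phi_{W/3}*z)=\T_Mz\quad\text{if }W\ge3 .
\end{equation}

\begin{proposition}\label{prop:comp}
Let $f\in\F_\kappa$. Suppose that $\T=\T_M$, or that $\T$ is admissible and $\ell_0\ge W$. Then there is $v\in\R^N$ with $\T v=\T f$ and $E(v)\lesssim N\min\{\varphi(\ell),\psi(\ell)\}$.
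\end{proposition}
\begin{proof}
\textbf{Case 1:} $\ell_0\ge n$, so $\ell=n$. The image $I_nf$ is constant, so $0\le f-\min f\lesssim\kappa n^2$ by Lemma~\ref{lem:crease}. Apply Lemma~\ref{lem:spike} to $f-\min f$ and add $\min f$. This gives $E(v)\lesssim N\psi(\ell)$, which suffices by \eqref{eq:cross}.

\textbf{Case 2:} $W\le\ell_0<n$, so $\ell=\ell_0$. Take a power of two $p\in(\ell/2,\ell]$, and put $v_0=I_pf-\|f-I_pf\|_\infty$. Then $0\le f-v_0\lesssim\kappa\ell^2$. Apply Lemma~\ref{lem:spike} to $f-v_0$ and add $v_0$. This gives $E(v)\lesssim N(\varphi(\ell)+\psi(\ell))$, and the two terms are comparable by \eqref{eq:cross}.

\textbf{Case 3:} $\ell_0<W$, so $\ell=W$ and $\T=\T_M$. By \eqref{eq:cross} it is enough to obtain $E(v)\lesssim N\varphi(W)$. If $W$ is bounded by a constant, take $v=f$. Otherwise define $By=(1-I_p)(\Phi_{W/3}*y)$. Lemma~\ref{lem:crease} and \eqref{eq:kernel} give $\|By\|_\infty\lesssim(p/W)^2\|y\|_\infty$. Choose a power of two $p\le W$, with $p\asymp W$, for which $B$ has norm at most $1/2$. The equation $y-By=f-I_pf$ then has a solution with $\|y\|_\infty\lesssim\kappa W^2$. Put $v=I_p(f+\Phi_{W/3}*y)$. By \eqref{eq:filter},
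\[
\T v=\T I_pf+\T(y-By)=\T f .
\]
The second differences of $f+\Phi_{W/3}*y$ are $O(\kappa)$, so Lemma~\ref{lem:crease} gives $E(v)\lesssim N\varphi(W)$.
\end{proof}

We now turn this bound on the penalty into a local bound on the error. Put $L=\lceil8W\rceil$, so that $L^d\asymp1/\delta$. Modulo the period, a cube $Q$ of side $L$ has $N$ positions. Let $Q_j\subset\Z^d$ be the concentric cube of side $3^jL$.

\begin{lemma}\label{lem:local}
In the setting of Theorem~\ref{thm:main}(b), let $z=u-f$ and $\Phi=\Phi_W$. Then
\begin{equation}\label{eq:low}
N^{-1/2}\|\Phi*z\|_2\lesssim\kappa W^2 .
\end{equation}
For $0<\alpha<1$, all but at most $\alpha N$ positions of $Q$ satisfy, for all integers $1\le r\le L$,
\begin{equation}\label{eq:local}
\frac{\|z-\Phi*z\|_{\ell_1(Q)}}{L^d}\le C_\alpha\Big(\kappa W^2+r^\gamma\kappa\ell^2+(r^d-1)\,\delta\sum_{j\ge0}3^{-dj}\|z\|_{\ell_\infty(Q_j)}\Big).
\end{equation}
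\end{lemma}
\begin{proof}
Put $\bar E=E(u)/N$. Proposition~\ref{prop:comp} and \eqref{eq:compare} give $\|\T z\|_2^2\lesssim\rho\kappa N$, and \eqref{eq:low} follows from \eqref{eq:filter}. They also give $\bar E\lesssim\varphi(\ell)\le\varphi(W)$ and $\bar E\lesssim\psi(\ell)$. Therefore
\begin{equation}\label{eq:ebar}
\bar E\lesssim\kappa,\qquad h(L\bar E)\lesssim\kappa W,\qquad h(L^d\bar E)\lesssim L^d\kappa\ell^2 .
\end{equation}

In the rest of the proof, implied constants may depend on $\alpha$. The letter $A$ denotes a constant that depends only on $q,d$ and may grow from line to line. The mean of $E(u;Q_j)$ over the positions of $Q$ is $3^{dj}L^d\bar E$. By Markov's inequality, all but at most $\alpha N$ positions satisfy
\[
E(u;Q_j)\le2^{j+1}\alpha^{-1}3^{dj}L^d\bar E\qquad\text{for all }j\ge0 .
\]
Fix such a position. By \eqref{eq:theta}, \eqref{eq:ebar} and \eqref{eq:taylor},
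\begin{align*}
\Theta_{3^jL}(E(u;Q_j))&\lesssim A^jL^{d+1}h(L\bar E)\lesssim A^jL^d\kappa W^2,\\
\Theta_r(E(u;Q_j))&\lesssim A^j\big(r^2L^d\bar E+r^\gamma h(L^d\bar E)\big)\lesssim A^jL^d(\kappa W^2+r^\gamma\kappa\ell^2),\\
\osc(u;Q_j)&\lesssim\|z\|_{\ell_\infty(Q_j)}+A^j\kappa W^2 .
\end{align*}
Proposition~\ref{prop:poincare} thus gives multi-affine functions $P_j$ with
\[
\|u-P_j\|_{\ell_1(Q_j)}\lesssim A^jL^dX_j,\qquad
X_j=\kappa W^2+r^\gamma\kappa\ell^2+(r^d-1)\delta\|z\|_{\ell_\infty(Q_j)} .
\]
The sequence $X_j$ is non-decreasing. The $\ell_1$ norm of a multi-affine function on $Q_{i+1}$ is at most a constant times its $\ell_1$ norm on $Q_i$, as one sees by treating one coordinate at a time. Applying this to the differences $P_{i+1}-P_i$ for $i<j$, we get
\[
\|u-P_0\|_{\ell_1(Q_j)}\lesssim A^jL^dX_j .
\]

Since $\Phi*P_0=P_0$, we have $u-\Phi*u=(u-P_0)-\Phi*(u-P_0)$. For $x\in Q$ and $y\in Q_j\setminus Q_{j-1}$, with $Q_{-1}=\emptyset$, the bound \eqref{eq:kernel} gives $|\Phi(x-y)|\le C_mL^{-d}3^{-mj}$. Choosing $m$ with $3^{-m}A\le3^{-d}$ yields
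\[
L^{-d}\|u-\Phi*u\|_{\ell_1(Q)}\lesssim\sum_{j\ge0}3^{-dj}X_j .
\]
Finally, $\|f-\Phi*f\|_\infty\lesssim\kappa W^2$ by \eqref{eq:taylor} and \eqref{eq:kernel}. Together these prove \eqref{eq:local}.
\end{proof}

\subsection{Proofs of the error guarantees}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (c).} We use the classical bump construction from the theory of widths \cite{pinkus}. It produces an image $z$ with
\begin{equation}\label{eq:null}
\T z=0,\qquad|\Hs z|\le\kappa,\qquad|z|\gtrsim\kappa W^2\text{ at more than }N/2\text{ pixels}.
\end{equation}
Suppose first that $W\ge32d$. Take a power of two $p\in(W/4,W/2]$, and divide the period into $N/p^d\ge4M$ cells of side $p$ with corners in $p\Z^d$. On cell $i$ put
\[
z(x)=\tau_i\,\frac{\kappa p^2}{20}\prod_{a=1}^d\sin^2(\pi x_a/p),\qquad|\tau_i|\le1 .
\]
As a function on $\R^d$ this is $C^1$, with piecewise continuous second derivatives bounded by $\kappa$. Hence $|\Hs z|\le\kappa$. Choose $\tau$ to be a vertex of the polytope $\{\tau:|\tau_i|\le1,\ \T z=0\}$. All but at most $M$ of its coordinates are $\pm1$. Since $p\ge8d$, at least $3/4$ of the pixels of a cell have all their coordinates at distance at least $p/(16d)$ from $p\Z$. So \eqref{eq:null} holds, with at least $9N/16$ pixels. If $W<32d$, use the same vertex argument with $z(x)=\tau_x\kappa/4$ and one coefficient for each pixel. Then $|z|=\kappa/4$ at $N-M\ge2N/3$ pixels or more.

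The images $f_\pm=\|z\|_\infty\pm z$ lie in $\F_\kappa$ and have the same data. At each pixel, any estimate differs from one of them by at least $|z|$. For one of the two signs this happens at more than $N/4$ of the pixels in \eqref{eq:null}, which proves (c).

\textbf{Part (a).} The constant image $\|z\|_\infty$ has zero penalty and the same data as $f_+$. Since $\T\mathbf1\ne0$, it is the only reconstruction of $f_+$, and its error is $\gtrsim\kappa W^2$. This proves (a) when $\ell\le C_1W$, for any fixed $C_1$.

Now let $\ell>C_1W$, with $C_1$ large. Then $\ell\le\ell_0$. Let $\varepsilon>0$ be a small constant, and take a power of two $p\in(\varepsilon\ell/2,\varepsilon\ell]$. Choosing $C_1\ge128/\varepsilon$ ensures that $p\ge64$. Consider the grating
\[
f(x)=\frac{\kappa p^2}{40}\big(1+\cos(2\pi x_1/p)\big)\in\F_\kappa .
\]
Apply Lemma~\ref{lem:spike} to $f$. The resulting image is non-negative, so it lies in $S$. By \eqref{eq:compare} and \eqref{eq:cross}, every reconstruction satisfies
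\[
E(u)/N\lesssim\psi(p)\le\varepsilon^{2q}\psi(\ell)\lesssim\varepsilon^{2q}\varphi(\ell)\le\varepsilon^{2q}\varphi(p).
\]
Use Lemma~\ref{lem:three} in the direction $x_1$, with $m=p/2$ and $\alpha=1/8$. For small $\varepsilon$, all but $N/8$ pixels satisfy
\[
|\Delta_mu|\le p\,h\big(C\varepsilon^{2q}g(\kappa p)\big)\le C\varepsilon^{2q}\kappa p^2 .
\]
On the other hand, $\Delta_mf(x)=\frac1{10}\kappa p^2\cos(2\pi x_1/p)$. Its modulus is at least $\frac1{10}\kappa p^2\sin(\pi/32)$ at all but $N/16$ pixels. Fixing $\varepsilon$ small enough, we get $|\Delta_m(u-f)|\gtrsim\kappa\ell^2$ at $13N/16$ pixels or more. By Lemma~\ref{lem:three}, $|u-f|\gtrsim\kappa\ell^2$ at $13N/48>N/4$ pixels or more.

\textbf{Part (b).} Apply Lemma~\ref{lem:local} with $r=1$ and $\alpha=1/16$. For all but $N/16$ positions of $Q$, the mean of $|z-\Phi*z|$ over $Q$ is at most $C\kappa\ell^2$. In such a cube, $|z-\Phi*z|>16C\kappa\ell^2$ for at most $1/16$ of the pixels. Averaging over the positions shows that this inequality holds at no more than $N/8$ pixels of the image. By \eqref{eq:low} and Chebyshev's inequality, $|\Phi*z|\lesssim\kappa W^2$ at all but $N/8$ pixels. Hence $|z|\lesssim\kappa\ell^2$ at all but $N/4$ pixels.
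\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spikes}]
Constants may now depend on $\eta$. Let $z=u-f$. If $\ell/W$ is large, then \eqref{eq:low} and the hypothesis give $|z-\Phi*z|\ge\eta\kappa\ell^2/2$ at $\eta N/2$ pixels or more. For at least $\eta N/4$ positions of $Q$, these pixels fill at least a fraction $\eta/4$ of $Q$. Take $\alpha=\eta/8$ in Lemma~\ref{lem:local}. For at least $\eta N/8$ positions, \eqref{eq:local} then holds and its left side is at least $\eta^2\kappa\ell^2/8$.

Since $\gamma<0$, we can fix $r\ge2$ with $C_\alpha r^\gamma\le\eta^2/32$. For large $\ell/W$ we also have $C_\alpha W^2\le\eta^2\ell^2/32$. Moreover $r\le L$, because $\ell\le1/\delta=W^d$ forces $W$ to be large. So at these positions the last term of \eqref{eq:local} must account for half of the left side:
\[
Y(Q):=\sum_{j\ge0}3^{-dj}\|z\|_{\ell_\infty(Q_j)}\gtrsim\kappa\ell^2/\delta .
\]
As $Y(Q)\le2\|z\|_\infty$, the first claim follows. The mean of $\|z\|_{\ell_\infty(Q_j)}^2$ over all positions is at most $3^{dj}L^d\|z\|_2^2/N$. Minkowski's inequality therefore gives
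\[
\frac{\kappa\ell^2}\delta\lesssim\Big(\frac1N\sum_QY(Q)^2\Big)^{1/2}
\le\sum_{j\ge0}3^{-dj/2}L^{d/2}\frac{\|z\|_2}{\sqrt N}\lesssim\delta^{-1/2}\frac{\|z\|_2}{\sqrt N},
\]
which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Constants may now depend on $F$. The second differences of $f$ are averages of second derivatives of $F$, divided by $n^2$, so $f\in\F_\kappa$. For small $c$ we have $\lambda\le\kappa\delta^{-(1-q)/(1+q)}$. Then \eqref{eq:ell} gives $\ell_0=\delta^{-(1-q)/(1+q)}\ge W$ and $\ell=\ell_*$. By Proposition~\ref{prop:comp} and \eqref{eq:compare}, $E(u)\lesssim N\varphi(\ell)$.

A periodic function that is affine in each variable is constant. So for some direction $a$, the derivative $F_{x_ax_a}$ has one sign and is bounded away from zero on an open cube. Let $m=\lfloor\varepsilon\ell\rfloor$, where $\varepsilon$ is a small constant. Since $1/N\le\delta\le c$, both $n$ and $\ell$ are large when $c$ is small, and we may assume $m\ge\varepsilon\ell/2$. By \eqref{eq:delta} there are $c_1,c_2>0$, independent of small $\varepsilon$, such that $|\Delta_mf|\ge c_1\kappa m^2$ at $c_2N$ pixels or more.

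By Lemma~\ref{lem:three} with $\alpha=c_2/2$, at least $c_2N/2$ of these pixels also satisfy
\[
|\Delta_mu|\lesssim m\,h\Big(\frac m\ell\,g(\kappa\ell)\Big)
\lesssim\kappa m^2\Big[\Big(\frac\lambda{\kappa\ell}\Big)^{1-q}+\varepsilon^{1/q-1}\Big].
\]
Choose $\varepsilon$, and then $c$, so small that this gives $|\Delta_mu|\le c_1\kappa m^2/2$. The second claim of Lemma~\ref{lem:three} now shows that $|u-f|\ge c_1\kappa m^2/8\gtrsim(\ell_*/n)^2$ at $c_2N/6$ pixels or more.
\end{proof}

\end{document}
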